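\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumitem,booktabs}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Sy}{\mathbb S}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{The Exact Number of Trajectories in Finite-Horizon Continuous-Time\\
Inverse LQR with Unknown Dynamics and Generic Structured Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

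\begin{document}
\maketitle

\begin{abstract}
Inverse LQR with unknown dynamics seeks both the plant $(A,B)$ and the quadratic cost from optimal state--input trajectories. We study the noiseless finite-horizon continuous-time problem with $n$ states, $B$ of full column rank, and terminal weight $H=\alpha Q$ for a known $\alpha\ge0$. Yu, Ni and Jiang proved joint identifiability from $n$ linearly independent initial states under two index conditions. We determine how many trajectories are actually required. For each controllable plant we give an explicit integer $N_\alpha$, which depends only on the controllability indices and on whether $\alpha=0$. With fewer than $N_\alpha$ trajectories, no cost with $Q\succ0$ is identifiable, whatever the initial states. With $N_\alpha$ generic initial states, the plant and the normalized cost are globally identifiable for almost every cost, unless $n\ge2$ and $A$ is a multiple of the identity. For that exception, and for uncontrollable plants, no data suffice. For instance, $N_\alpha=\lceil n/4\rceil$ for fully actuated mechanical systems when $\alpha>0$. We also prove an identifiability criterion for arbitrary initial states. It contains the earlier theorem and shows that its gain-variation condition is not necessary.
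\end{abstract}

\section{Introduction}

An observer who records the motions of an optimal controller may wish to know both the plant being controlled and the objective being minimized. For the linear quadratic regulator (LQR), both are described by a few constant matrices. Each recorded trajectory is a separate experiment, so a basic question is how many trajectories are needed to determine these matrices.

For known dynamics, the inverse problem goes back to Kalman~\cite{kalman}. Over a finite horizon in continuous time, Li, Yao and Hu~\cite{li} describe all state and terminal weights that produce a given feedback gain, and Cao et al.~\cite{cao} also treat an unknown input weight. Both works take the entire gain as data. Jean and Maslovskaya~\cite{jean} study fixed-endpoint problems and relate nonuniqueness to a product structure. Methods based on the minimum principle work with individual trajectories and give uniqueness conditions to be checked on the data~\cite{molloy}. More recently, Jin, Li and Fridovich-Keil~\cite{jin} obtained necessary observation counts for discrete-time receding-horizon LQR.

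For unknown dynamics, discrete-time results include~\cite{qu,geadah,cheng}. The closest work is that of Yu, Ni and Jiang~\cite{yu}, who consider the continuous-time problem with $n$ states, $m$ independent inputs, $H=\alpha Q$ and $\tr R=m$. Their joint identifiability theorem assumes that the initial states span $\R^n$. It states that $(A,B,Q,R,H)$ is identifiable if a gain-variation index $c_{AB}$ and a cost index $c_{QRH}$ are positive, and that $c_{QRH}>0$ is necessary when $Q\succ0$. Their argument first recovers the gain and therefore needs $n$ trajectories. It does not decide whether fewer trajectories suffice, for which plants the hypotheses can be met, or whether $c_{AB}>0$ is necessary.

We answer these three questions for the same noiseless model.

First, we find the exact number of trajectories (Theorem~\ref{thm:main}). Let $(A,B)$ be controllable, with controllability indices $\kappa_1\ge\dots\ge\kappa_m\ge1$. Set $N_0:=\max\{1,n-m\}$. For $\alpha>0$, let $N_\alpha$ be the least integer $N\ge1$ such that
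\begin{equation}\label{eq:count}
n-m\le 2N\qquad\text{and}\qquad \binom{d_j+1}{2}\le jN\quad(1\le j\le m),
\qquad d_j:=\Big(\sum_{i\le j}(\kappa_i-1)-N\Big)_+ .
\end{equation}
If $Q\succ0$, fewer than $N_\alpha$ trajectories never identify the cost, even when $A$, $B$ and $R$ are known. If the cost satisfies three explicit algebraic conditions, in which case we call it regular, then $N_\alpha$ generic trajectories identify all the matrices. No genericity is assumed for the plant, and the horizon is arbitrary.

Second, we classify the plants for which identification is possible. If $(A,B)$ is uncontrollable, or if $n\ge2$ and $A$ is a multiple of the identity, no cost is identifiable from any data. For every other plant, almost every cost is regular. For these plants, when $n\ge2$, one further trajectory also identifies $\alpha$ for almost all costs and initial states (Corollary~\ref{cor:alpha}).

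Third, we give a criterion that applies to any admissible parameters and any initial states (Theorem~\ref{thm:joint}). It contains the theorem of~\cite{yu}, and it allows richness of the costate to replace richness of the gain variation. It yields an identifiable example with $c_{AB}=0$ (Proposition~\ref{prop:example}).

The following ideas come from earlier work.
\begin{itemize}
\item Adding the derivative of a quadratic potential to the running cost is a known source of ambiguity~\cite{li,yu}. Lemma~\ref{lem:potential} is a form of the path-independence criterion of Willems and Trentelman~\cite{wt}. Our main technical result, Theorem~\ref{thm:rank}, determines how many terminal states remove this ambiguity.
\item Our residual operator adapts those of~\cite{molloy,yu} to data that need not determine the gain or the input matrix. Our condition (R3) plays the role of the exclusion of product structures in~\cite{jean}.
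\item Theorem~\ref{thm:rank} uses Forney's minimal bases~\cite{forney} and an incidence dimension count of the kind used in phase retrieval~\cite{bce}. Lemma~\ref{lem:submersion} is an elementary version of the argument that rational curves in homogeneous spaces deform without obstruction~\cite{fp}.
\end{itemize}

Section~\ref{sec:setup} fixes the model and the indices. Section~\ref{sec:ident} proves the criterion, and Section~\ref{sec:number} determines the number of trajectories. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes.

\medskip\noindent\textit{Notation.}
$\Sy^n$ is the space of real symmetric $n\times n$ matrices, $e_i$ is a standard basis vector, $a_+:=\max\{a,0\}$, and $\partial:=d/dt$. For a real rational matrix, $M^\sim(s):=M(-s)^\top$. A polynomial subject to a negative degree bound is zero. For an integer sequence $\eta$, we write $|\eta|:=\sum_i\eta_i$. A property holds \emph{generically} if it holds outside a proper algebraic subset. ``Almost every'' refers to Lebesgue measure.

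\section{Preliminaries and problem formulation}\label{sec:setup}

\subsection{Finite-horizon LQR setup and costate representation}

A tuple $\Theta=(A,B,Q,R,H)$, with $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$, defines the problem
\[
\min_u\ x(T)^\top Hx(T)+\int_0^T\big(x^\top Qx+u^\top Ru\big)\,dt,
\qquad \dot x=Ax+Bu,\quad x(0)\text{ given}.
\]
We observe $N\ge1$ optimal trajectories $(x_i,u_i)$ on $[0,T]$, without noise. They form the columns of $X(t)\in\R^{n\times N}$ and $U(t)\in\R^{m\times N}$.

\begin{assumption}[Admissible class]\label{ass}
The numbers $T>0$ and $\alpha\ge0$ are known. The true tuple $\Theta^\star$ and all candidates are \emph{admissible}: $(A,B)$ is stabilizable, $\rank B=m\ge1$, $Q\succeq0$, $R\succ0$, $\tr R=m$, and $H=\alpha Q$.
\end{assumption}

This is the setting of~\cite{yu} without the requirement $\rank X(0)=n$.

\begin{problem}
Decide when $\Theta^\star$ is \emph{identifiable} from $(X,U)$, meaning that no other admissible tuple generates these trajectories. Find the least $N$ for which this can happen.
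\end{problem}

By convexity, the minimum principle is necessary and sufficient for optimality. Thus an admissible $\Theta$ generates the data if and only if $\dot X=AX+BU$ and there is a costate $\Lambda(t)\in\R^{n\times N}$ with
\begin{gather}
-\dot\Lambda=A^\top\Lambda+QX,\qquad B^\top\Lambda+RU=0,\label{eq:pmp}\\
\Lambda(T)=\alpha QX(T).\label{eq:terminal}
\end{gather}
In that case $\Lambda=PX$ and $U=-KX$, where $K=R^{-1}B^\top P$ and
\begin{equation}\label{eq:dre}
-\dot P=A^\top P+PA-PBR^{-1}B^\top P+Q,\qquad P(T)=H.
\end{equation}
Moreover, $X(T)=\Phi X(0)$, where $\Phi$ is the nonsingular transition matrix of $A_c:=A-BK$ over $[0,T]$.

\subsection{Linear operator formulation and conditioning indices}

We first recall the conditions of~\cite{yu}. For symmetric $(Q,R)$, let $P_{Q,R}$ solve
\begin{equation}\label{eq:lyap}
-\dot P=A_c^{\star\top}P+PA_c^\star+Q+K^{\star\top}RK^\star,\qquad P(T)=\alpha Q.
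\end{equation}
Put $\mathscr M(Q,R):=B^{\star\top}P_{Q,R}-RK^\star$ and $\mathcal V:=\{(Q,R)\in\Sy^n\times\Sy^m:\tr R=0\}$. The condition $c_{QRH}>0$ means that $\mathscr M$ is injective on $\mathcal V$. The condition $c_{AB}>0$ means that $p^\top K^\star(\cdot)$ is nonconstant for every $p\ne0$.

The indices below do not require the gain. All integrals are over $[0,T]$.

\begin{definition}[Conditioning indices]\label{def:indices}
Let $G_X:=\int XX^\top$ and $\gamma_X:=\lambda_{\min}(G_X)$. When $\gamma_X>0$, set
\[
K_0:=-\Big(\int UX^\top\Big)G_X^{-1},\qquad \widetilde U:=U+K_0X,\qquad
\mathcal G:=\int\widetilde U\widetilde U^\top,
\]
\[
A_0:=\Big(\int\dot XX^\top\Big)G_X^{-1},\qquad B_0:=\int\dot X\widetilde U^\top .
\]
For symmetric $(Q,R)$, let $\Lambda_{Q,R}$ solve $-\dot\Lambda=A_0^\top\Lambda+QX-K_0^\top RU$ with terminal condition \eqref{eq:terminal}. Define the linear operator
\[
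\mathscr N(Q,R):=B_0^\top\Lambda_{Q,R}+\mathcal GRU .
\]
With $\Lambda^\star$ the true costate, set
\[
\gamma_U:=\lambda_{\min}(\mathcal G),\qquad
\gamma_\Lambda:=\lambda_{\min}\Big(\int\Lambda^\star\Lambda^{\star\top}\Big),\qquad
\gamma_{QR}:=\min_{(Q,R)\in\mathcal V,\ \|(Q,R)\|_F=1}\|\mathscr N(Q,R)\|_{L^2}.
\]
\end{definition}

Since $\int\widetilde UX^\top=0$, every pair $(A,B)$ with $\dot X=AX+BU=(A-BK_0)X+B\widetilde U$ satisfies
\begin{equation}\label{eq:A0B0}
A-BK_0=A_0,\qquad B\mathcal G=B_0 .
\end{equation}
For any such pair, $\Lambda=\Lambda_{Q,R}$ therefore satisfies
\begin{equation}\label{eq:reduced}
-\dot\Lambda=A^\top\Lambda+QX-K_0^\top(B^\top\Lambda+RU),\qquad
\mathscr N(Q,R)=\mathcal G(B^\top\Lambda+RU).
\end{equation}

\section{Identifiability and conditioning}\label{sec:ident}

\subsection{Joint recovery from arbitrary initial states}

We recover the cost first and the dynamics afterwards. The next lemma relates our indices to those of~\cite{yu}.

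\begin{lemma}\label{lem:compare}
Suppose $\rank X(0)=n$. Then $\gamma_X>0$,
\[
\ker\mathcal G=\{p:\ p^\top K^\star(\cdot)\text{ is constant}\},
\]
and $\mathscr N(Q,R)=0$ if and only if $\mathcal G\mathscr M(Q,R)=0$.
\end{lemma}

\begin{proof}
Here $\rank X(t)=n$ for all $t$, so $\gamma_X>0$. Since $\widetilde U=(K_0-K^\star)X$, we have $p\in\ker\mathcal G$ exactly when $p^\top K^\star\equiv p^\top K_0$. If $p^\top K^\star$ is constant, it equals $p^\top K_0$ by the definition of $K_0$. This identifies the kernel.

By \eqref{eq:lyap}, $P_{Q,R}X$ satisfies \eqref{eq:terminal} and the differential equation in \eqref{eq:reduced} for the true plant, with $K^\star(t)$ in place of $K_0$. Now $(K_0-K^\star(t))^\top$ vanishes on $\ker\mathcal G$. Hence the two equations agree along any $\Lambda$ with $\mathcal G(B^{\star\top}\Lambda+RU)=0$. If either $\mathscr N(Q,R)$ or $\mathcal G\mathscr M(Q,R)$ vanishes, uniqueness of solutions gives $\Lambda_{Q,R}=P_{Q,R}X$. Then $\mathscr N(Q,R)=\mathcal G\mathscr M(Q,R)X$, and both vanish.
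\end{proof}

\begin{theorem}[Joint identifiability]\label{thm:joint}
Let Assumption~\ref{ass} hold, with arbitrary $N\ge1$ and $X(0)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\gamma_X>0$, $\gamma_{QR}>0$ and $\gamma_U+\gamma_\Lambda>0$, then $\Theta^\star$ is identifiable.
\item The conditions $\gamma_X>0$ and $\gamma_U+\gamma_\Lambda>0$ are necessary for identifiability.
\item Let $Q^\star\succ0$. Then $c_{QRH}>0$ is necessary. If $\gamma_X>0$ and $\gamma_U>0$, then $\gamma_{QR}>0$ is necessary.
\item If $\rank X(0)=n$, $c_{AB}>0$ and $c_{QRH}>0$, then the hypotheses of (a) hold.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let an admissible $\Theta$ generate the data. By \eqref{eq:pmp}, \eqref{eq:terminal} and \eqref{eq:reduced}, its costate is $\Lambda_{Q,R}$, and $\mathscr N(Q,R)=0$. The same holds for $\Theta^\star$. The difference of the two costs lies in $\mathcal V$, so $(Q,R)=(Q^\star,R^\star)$ and the two costates coincide. Put $E:=B-B^\star$. Then $E\mathcal G=0$ by \eqref{eq:A0B0}, and $E^\top\Lambda^\star\equiv0$ by \eqref{eq:pmp}. Either $\gamma_U>0$ or $\gamma_\Lambda>0$ forces $E=0$. Finally, $A=A_0+BK_0=A^\star$.

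(b) If $\gamma_X=0$, choose $w\ne0$ with $w^\top X\equiv0$. Replacing $Q^\star$ by $Q^\star+ww^\top$ preserves \eqref{eq:pmp} and \eqref{eq:terminal}. If $\gamma_X>0$ and $\gamma_U=\gamma_\Lambda=0$, choose nonzero $p,w$ with $p^\top\widetilde U\equiv0$ and $w^\top\Lambda^\star\equiv0$. Put $E:=\tau wp^\top$. The plant $(A^\star+EK_0,B^\star+E)$ satisfies the state equation and \eqref{eq:pmp} with the true cost and costate. It is admissible for small $\tau\ne0$, since stabilizability and full column rank are open conditions.

(c) Suppose a nonzero element of $\mathcal V$ lies in $\ker\mathscr M$ or in $\ker\mathscr N$. Adding a small multiple of it to $(Q^\star,R^\star)$ gives another admissible cost $(Q,R)$ in the same kernel. In the first case, $P_{Q,R}X$ satisfies \eqref{eq:pmp} and \eqref{eq:terminal} for the true plant. In the second case $\Lambda_{Q,R}$ does, by \eqref{eq:reduced} and the invertibility of $\mathcal G$.

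(d) By Lemma~\ref{lem:compare}, $\gamma_X>0$, $\mathcal G$ is invertible, and $\ker\mathscr N=\ker\mathscr M$.
\end{proof}

The hypotheses of (a) can be checked from the data. Indeed, when $\gamma_X,\gamma_{QR}>0$, the true cost is the unique normalized zero of $\mathscr N$, and it determines $\Lambda^\star$.

\subsection{Identifiability without rich gain variation}

If $c_{AB}=0$, the closed-loop identity $A_c=A-BK$ alone does not determine $(A,B)$~\cite{yu}. Optimality may still determine it.

\begin{proposition}\label{prop:example}
Let $\alpha=1$, $Q^\star=I_3$, $R^\star=I_2$, $\rank X(0)=3$, and
\[
A^\star=\begin{bmatrix}0&1&0\\-1&0&0\\0&1&1\end{bmatrix},\qquad
B^\star=[\,b\ \ e_1\,],\qquad b:=e_2+e_3 .
\]
For every $T>0$, we have $c_{AB}=0$ and $\Theta^\star$ is identifiable.
\end{proposition}

\begin{proof}
The solution of \eqref{eq:dre} is $I+z(t)e_3e_3^\top$, where $-\dot z=2-z^2$ and $z(T)=0$. The rows of $K^\star$ are $b^\top+ze_3^\top$ and $e_1^\top$, so $c_{AB}=0$. Since $\Lambda^\star(T)=X(T)$, we have $\gamma_\Lambda>0$. By Theorem~\ref{thm:joint}(a), it suffices to show that $(Q^\star,R^\star)$ spans $\ker\mathscr N$.

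Let $\mathscr N(Q,R)=0$. Subtracting a multiple of the true cost, assume $R_{11}=0$. By Lemma~\ref{lem:compare}, the first row of $\mathscr M(Q,R)$ vanishes, so $P:=P_{Q,R}$ satisfies $Pb=R_{12}e_1$. The terms of \eqref{eq:lyap} containing $z$ then cancel, which leaves
\[
-\dot P=F^\top P+PF+Q+B^\star RB^{\star\top},\qquad
F:=A^\star-B^\star B^{\star\top}=\begin{bmatrix}-1&1&0\\-1&-1&-1\\0&0&0\end{bmatrix}.
\]
Thus $Y:=\dot P$ satisfies $-\dot Y=F^\top Y+YF$ and $Yb=0$. Differentiation gives $YFb=YF^2b=0$. The vectors $b$, $Fb=(1,-2,0)^\top$ and $F^2b=(-3,1,0)^\top$ are independent. Hence the plant is controllable, $Y=0$, and $P\equiv Q$. We obtain
\[
Qb=R_{12}e_1,\qquad F^\top Q+QF+Q+B^\star RB^{\star\top}=0 .
\]
The first equation gives $Q_{22}=-Q_{23}=Q_{33}$, and entry $(3,3)$ of the second gives $Q_{33}=2Q_{23}$. These three entries therefore vanish. Entries $(2,2)$ and $(2,3)$ give $Q_{12}=Q_{13}=0$, so $R_{12}=0$. Entries $(1,2)$ and $(1,1)$ then give $Q_{11}=R_{22}=0$.
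\end{proof}

\section{The number of trajectories needed for joint recovery}\label{sec:number}

For a regular cost, one generic trajectory determines everything except a quadratic potential. We prove this first and then count the terminal states needed to remove the potential. We drop the stars from the true tuple. Until Theorem~\ref{thm:main}, the pair $(A,B)$ is controllable with $\rank B=m$, and $\epsilon_j:=\kappa_j-1$. Thus $|\epsilon|=n-m$.

\subsection{Polynomial representation and regular costs}

We use the controller form~\cite[Ch.~6]{kailath}. There are constant matrices $Z_0,D_0,D_1$, with $Z_0$ and $D_0$ nonsingular, such that
\[
Z(s):=Z_0\,\mathrm{blkdiag}_j\big((1,s,\dots,s^{\epsilon_j})^\top\big),\qquad
D(s):=D_0\Delta(s)+D_1Z(s),\qquad \Delta(s):=\diag(s^{\kappa_j})
\]
satisfy $(sI-A)Z=BD$. Every smooth trajectory has the form $x=Z(\partial)y$, $u=D(\partial)y$, where $y\in\R^m$ is a fixed linear function of $x$. Fix one such form, and define
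\[
\Pi:=D^\sim RD+Z^\sim QZ,\qquad \widehat R:=D_0^\top RD_0 .
\]
Then
\begin{equation}\label{eq:leading}
(\Delta^\sim)^{-1}\Pi\Delta^{-1}\to\widehat R\qquad(s\to\infty).
\end{equation}
For nonnegative integers $\eta=(\eta_1,\dots,\eta_\rho)$, let $\mathcal P(\eta)$ be the space of real $\rho\times\rho$ polynomial matrices $\Psi=\Psi^\sim$ with $\deg\Psi_{ij}\le\eta_i+\eta_j$. Its diagonal entries are even polynomials, so
\begin{equation}\label{eq:dimP}
\dim\mathcal P(\eta)=\rho|\eta|+\binom{\rho+1}2 .
\end{equation}
Finally, put
\[
\mathcal S:=\{S\in\Sy^n:SB=0\},\qquad
\mathcal L:=\{\Omega\in\Sy^n:Z^\sim\Omega Z=0\},\qquad
\Omega_\alpha(S):=S+\alpha(A^\top S+SA).
\]

\begin{lemma}\label{lem:potential}
The map $\Omega\mapsto Z^\sim\Omega Z$ sends $\Sy^n$ onto $\mathcal P(\epsilon)$. The map $S\mapsto A^\top S+SA$ is a bijection from $\mathcal S$ to $\mathcal L$.
\end{lemma}

\begin{proof}
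By the form of $Z$, each element of $\mathcal P(\epsilon)$ equals $Z^\sim\Omega Z$ for some real $\Omega$, which may be replaced by its symmetric part. Hence $\dim\mathcal L=\binom{n-m+1}2=\dim\mathcal S$ by \eqref{eq:dimP}. If $SB=0$, then $SAZ=sSZ$, so $Z^\sim(A^\top S+SA)Z=0$. If also $SA=-A^\top S$, then $SA^kB=0$ for all $k$, and $S=0$.
\end{proof}

\begin{definition}[Regular cost]\label{def:regular}
Let $\mathcal W:=\{W\in\R[s]^{m\times m}:\deg W_{ij}\le\kappa_j-\kappa_i\}$. The cost $(Q,R)$, with $H=\alpha Q$, is \emph{regular} if:
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item $\Xi:=Q+A^\top H+HA-HBR^{-1}B^\top H$ is nonsingular;
\item $\rank\Pi(\mu)\ge m-1$ for every $\mu\in\C$;
\item every $W\in\mathcal W$ with $W^\sim\Pi=\Pi W$ is a real multiple of $I$.
\end{enumerate}
\end{definition}

These conditions do not involve $T$. For $m=1$, (R2) and (R3) hold automatically.

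\begin{proposition}\label{prop:generic}
If $n=1$ or $A\notin\R I$, then almost every admissible cost is regular.
\end{proposition}

\begin{proof}
The conditions are invariant under positive scaling of $(Q,R)$, so we may ignore the trace normalization. Each defines a semialgebraic, hence measurable, set.

\emph{Condition (R1).} For fixed $R\succ0$, $\det\Xi$ is a polynomial in $Q$. It is nonzero at $Q=I$ if $\alpha=0$. If $\alpha>0$, let $Q$ solve the algebraic Riccati equation of the controllable pair $(\alpha A+I/2,\alpha B)$ with weights $(I,R)$. Then $\Xi=-I$. In both cases the polynomial is nonzero.

From now on let $m\ge2$.

\emph{Condition (R2).} By Lemma~\ref{lem:potential}, there are $Q_j\in\Sy^n$ with $Z^\sim Q_jZ=e_je_j^\top$. Replacing $Q$ by $Q+\sum_j\tau_jQ_j$ replaces $\Pi$ by $\Pi+\diag\tau$. For fixed $\mu$, the polynomial $\tau\mapsto\det(\Pi(\mu)+\diag\tau)$ is nonzero and has degree at most one in each variable. It is therefore square-free. Wherever the matrix has rank at most $m-2$, this polynomial and its gradient vanish, so such $\tau$ form a set of complex dimension at most $m-2$. Letting $\mu$ vary, the bad pairs $(\mu,\tau)$ form an algebraic set of dimension at most $m-1$. Thus (R2) holds for almost every $\tau\in\R^m$, and Fubini's theorem applies.

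\emph{Condition (R3).} This condition says that $W\mapsto W^\sim\Pi-\Pi W$ is injective on the traceless elements of $\mathcal W$. The map depends linearly on $(Q,R)$, so it suffices to find one symmetric pair for which it is injective.

We use the following fact. For any real $Y\notin\R I$, there is $C_Y\succ0$ such that only multiples of $I$ commute with both $Y$ and $C_Y$. To see this, take a unit vector $v_1$ that is not an eigenvector of $Y$. Complete it to an orthonormal basis with $v_i^\top Yv_1\ne0$ for all $i\ge2$, and put $C_Y:=\sum_i i\,v_iv_i^\top$.

Suppose first that the $\kappa_j$ are not all equal. Take $Y=\diag(\kappa_j)$, choose $R$ with $\widehat R=C_Y$, and let $Q=\tau\sum_jQ_j$ for a scalar $\tau$. Then $\Pi=D^\sim RD+\tau I$. Suppose there is a traceless solution $W_\tau$ of unit norm for every $\tau$, and let $W$ be a limit point as $\tau\to\infty$. Dividing the equation by $\tau$ gives $W^\sim=W$. The degree bounds then force $W$ to be constant and symmetric, and to commute with $Y$. Entry $(i,j)$ of $W_\tau^\sim-W_\tau$ has degree below $\kappa_i+\kappa_j$. Hence the coefficient of $s^{\kappa_i+\kappa_j}$ in
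\[
(W_\tau^\sim D^\sim RD-D^\sim RD\,W_\tau)_{ij}
\]
vanishes. In the limit this gives $W\widehat R=\widehat RW$. So $W$ is a traceless multiple of $I$ with unit norm, a contradiction.

Suppose now that all $\kappa_j$ equal $k$. Then $\mathcal W$ consists of the constant matrices. Write $\Pi=\sum_l\Pi_ls^l$. We can choose $Q$ and $R\succ0$ so that the skew-symmetric matrix $\Pi_1$ is nonzero. For $k\ge2$ this follows from Lemma~\ref{lem:potential}. For $k=1$ we have $m=n$ and
\[
\Pi_1=Z_0^\top(R'A-A^\top R')Z_0,\qquad R':=B^{-\top}RB^{-1},
\]
which vanishes for all $R'\succ0$ only if $A\in\R I$. By Lemma~\ref{lem:potential}, $\Pi_0$ can still be given any symmetric value without changing the other coefficients. After a constant congruence of $\Pi$, and the corresponding similarity of $W$, assume $\widehat R=I$. Take $\Pi_0=C_{\Pi_1}$. A solution $W$ is symmetric, by the leading coefficient, and commutes with $\Pi_1$ and $\Pi_0$. It is therefore a multiple of $I$.
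\end{proof}

\subsection{Reduction to potential shaping}

In this subsection a candidate may use a factor $\bar\alpha\ge0$ different from $\alpha$. This freedom is needed only for Corollary~\ref{cor:alpha}.

\begin{lemma}\label{lem:shaping}
Let $S\in\mathcal S$ and $\bar Q:=Q+A^\top S+SA\succeq0$. The tuple $(A,B,\bar Q,R,\bar\alpha\bar Q)$ generates the data if and only if
\begin{equation}\label{eq:shaping}
\Omega_{\bar\alpha}(S)X(T)=(\alpha-\bar\alpha)QX(T).
\end{equation}
\end{lemma}

\begin{proof}
The function $\Lambda-SX$ satisfies \eqref{eq:pmp} with $\bar Q$ in place of $Q$. It is the only solution, since the difference $E$ of two solutions satisfies $-\dot E=A^\top E$ and $B^\top E=0$, and $(A,B)$ is controllable. The terminal condition $(\alpha Q-S)X(T)=\bar\alpha\bar QX(T)$ is \eqref{eq:shaping}.
\end{proof}

\begin{proposition}\label{prop:reduction}
Let the true cost be regular. There is a finite union $\mathcal E$ of proper subspaces of $\R^n$ with the following property. If $x_1(0)\notin\mathcal E$ and a tuple $\bar\Theta$, admissible for some $\bar\alpha\ge0$, generates $(x_1,u_1)$, then
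\[
(\bar A,\bar B,\bar R)=(A,B,R),\qquad \bar Q=Q+A^\top S+SA\quad\text{for some }S\in\mathcal S .
\]
\end{proposition}

\begin{proof}
Consider the Hamiltonian system
\[
\dot\zeta=\mathcal H\zeta,\qquad \zeta=\begin{bmatrix}x\\ \lambda\end{bmatrix},\qquad
\mathcal H:=\begin{bmatrix}A&-BR^{-1}B^\top\\-Q&-A^\top\end{bmatrix},\qquad u=-R^{-1}B^\top\lambda .
\]
Apply $Z^\sim(\partial)$ to the costate equation and use $Z^\sim(-sI-A^\top)=D^\sim B^\top$. This gives $Z^\sim(\partial)Qx=-D^\sim(\partial)Ru$, that is, $\Pi(\partial)y=0$. The map $\zeta\mapsto y$ commutes with $\partial$. It is injective, since $y=0$ gives $x=0$ and $u=0$, and then $\lambda=0$ by controllability. By \eqref{eq:leading}, $\dim\ker\Pi(\partial)=\deg\det\Pi=2n$, so the map is onto $\ker\Pi(\partial)$.

An eigenvalue $\mu$ of $\mathcal H$ therefore has geometric multiplicity $\dim\ker\Pi(\mu)$, which is one by (R2). Let $\ell_\mu$ be a left eigenvector for $\mu$, and put $G:=\left[\begin{smallmatrix}I\\H\end{smallmatrix}\right]$. We have $[-H\ \ I]G=0$ and $[-H\ \ I]\mathcal HG=-\Xi$. By (R1), $[G\ \ \mathcal HG]$ is nonsingular, so $\ell_\mu G\ne0$. Set
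\[
\mathcal E:=\bigcup_\mu\{x\in\R^n:\ell_\mu G\Phi x=0\}.
\]
If $x_1(0)\notin\mathcal E$, the Hautus test shows that $\zeta_1(T)=G\Phi x_1(0)$ is a cyclic vector of $\mathcal H$. The values of $\zeta_1$ on $[0,T]$ then span $\R^{2n}$. Since $\rank B=m$, the values of $(x_1,u_1)$ span $\R^{n+m}$. Hence $(\bar A,\bar B)=(A,B)$.

Let $\bar\Pi$ be the polynomial matrix of $(\bar Q,\bar R)$. As above, $\bar\Pi(\partial)y_1=0$ on $[0,T]$, and hence on $\R$ by analyticity. By cyclicity, $y_1$ and its derivatives span $\ker\Pi(\partial)$. Therefore $\ker\Pi(\partial)\subseteq\ker\bar\Pi(\partial)$. It follows that $\bar\Pi=W^\sim\Pi$ for a polynomial matrix $W$. Indeed, the Smith form of $\Pi$ reduces this to the scalar fact that $\ker p(\partial)\subseteq\ker q(\partial)$ implies $p\mid q$.

Since $\bar\Pi^\sim=\bar\Pi$, we also have $\bar\Pi=\Pi W$. Applying \eqref{eq:leading} to $\Pi$ and $\bar\Pi$ shows that $\Delta W\Delta^{-1}$ is bounded at infinity, so $W\in\mathcal W$. By (R3), $\bar\Pi=c\Pi$ for a real $c$. Then $\bar R=cR$ by \eqref{eq:leading}, and $c=1$ by the normalization. Thus $\bar Q-Q\in\mathcal L$, and Lemma~\ref{lem:potential} provides $S$.
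\end{proof}

\subsection{Removal of potentials by terminal states}

For $\alpha>0$, $\Omega_\alpha$ is a multiple of the Lyapunov operator of $A+I/(2\alpha)$. We must therefore decide when a nonzero element of $\mathcal L$ annihilates $N$ generic vectors. We do this by bounding the dimension of the set of matrices of each rank in $\mathcal L$.

We use the following facts from~\cite{forney}. A \emph{minimal basis} of a $\rho$-dimensional subspace of $\R(s)^r$ is a polynomial basis matrix $M$ whose column degrees $\eta_1,\dots,\eta_\rho$ have the least possible sum. Equivalently, $M(s)$ has full column rank for every $s\in\C$, and so does its matrix of leading column coefficients. Each polynomial vector $g$ in the subspace is then $Mv$, with $v$ polynomial and $\deg v_i\le\deg g-\eta_i$.

Let $\mathcal C_r(\eta)$ be the space of real $r\times\rho$ polynomial matrices whose $i$th column has degree at most $\eta_i$. Minimal bases with column degrees $\eta$ form an open subset of $\mathcal C_r(\eta)$, because their homogenizations are characterized by full rank on the compact complex projective line.

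\begin{lemma}\label{lem:submersion}
If $M$ is a minimal basis with column degrees $\eta$, then $Y\mapsto M^\sim Y+Y^\sim M$ maps $\mathcal C_r(\eta)$ onto $\mathcal P(\eta)$.
\end{lemma}

\begin{proof}
Since $M$ has full column rank everywhere, it has a polynomial left inverse $L_+$. Likewise, $M\diag(s^{-\eta_i})$ has a left inverse that is polynomial in $1/s$. Hence $M$ has a Laurent polynomial left inverse $L_-$ whose $i$th row has degree at most $-\eta_i$.

Given $\Psi\in\mathcal P(\eta)$, put $Y_\pm:=\frac12L_\pm^\sim\Psi$, so that $M^\sim Y_\pm=\Psi/2$. The matrix $Y_+$ is polynomial, and column $j$ of $Y_-$ has degree at most $\eta_j$. Let
\[
E:=Y_+-Y_-,\qquad \Gamma:=EL_+-L_+^\sim E^\sim .
\]
Then $\Gamma^\sim=-\Gamma$, and $\Gamma M=E$ because $E^\sim M=0$. Write $\Gamma=\Gamma_++\Gamma_-$, where $\Gamma_+$ contains the nonnegative powers of $s$. Then $\Gamma_+^\sim=-\Gamma_+$. Set
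\[
Y:=Y_+-\Gamma_+M=Y_-+\Gamma_-M .
\]
The first expression is polynomial and the second obeys the column degree bounds. Thus $Y\in\mathcal C_r(\eta)$. Finally, $M^\sim Y+Y^\sim M=\Psi-M^\sim(\Gamma_++\Gamma_+^\sim)M=\Psi$.
\end{proof}

Call a pair $(\eta,h)$ of an integer sequence and an integer \emph{feasible} if
\[
0\le\rho\le m,\qquad \eta_1\ge\dots\ge\eta_\rho\ge1,\qquad \eta_i\le\epsilon_i\ \ (i\le\rho),\qquad h\ge\rho,
\]
where $\rho$ is the length of $\eta$. Define
\[
q(\eta):=\sum_{i=1}^\rho\sum_{j=1}^m(\epsilon_j-\eta_i+1)_+-\sum_{i=1}^\rho\sum_{j=1}^\rho(\eta_j-\eta_i+1)_+ .
\]

\begin{lemma}\label{lem:comb}
If $N\ge1$ satisfies \eqref{eq:count}, then every feasible pair satisfies
\[
f(\eta,h):=q(\eta)+h|\eta|-\binom h2-(\rho+h)N\le0 .
\]
\end{lemma}

\begin{proof}
There are finitely many $\eta$, and $f\to-\infty$ as $h\to\infty$. Choose a maximizer with the least $\rho$. If $\rho=0$, then $f=-\binom h2-hN\le0$. Otherwise let $k:=\eta_\rho$, and let $t\ge1$ be the number of parts equal to $k$. Deleting the last part and lowering $h$ by one preserves feasibility.

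If $k=1$, this deletion lowers $q$ by $|\epsilon|-|\eta|-t+1$ and lowers $h|\eta|-\binom h2$ by $|\eta|$. It therefore lowers $f$ by $|\epsilon|-2N-(t-1)$. This number is nonpositive by \eqref{eq:count}, contrary to the choice of the maximizer. Hence $k\ge2$.

Suppose $\rho<m$ and $\epsilon_{\rho+1}\ge k$. Then appending a part $k$ and raising $h$ by one also preserves feasibility. When $t$ and $h$ vary together in this way, $f$ is a quadratic polynomial in $t$. The terms $q$, $h|\eta|$ and $-\binom h2$ contribute $-1$, $k$ and $-\frac12$ to its leading coefficient. Since $k-\frac32>0$, one of the two neighboring pairs has a larger value of $f$, a contradiction.

Thus $\epsilon_j<\eta_\rho$ for all $j>\rho$, and these $j$ contribute nothing to $q$. With $\sigma:=\epsilon_1+\dots+\epsilon_\rho$, it follows that $q(\eta)\le\rho(\sigma-|\eta|)\le h(\sigma-|\eta|)$. Therefore
\[
f\le h(\sigma-N)-\binom h2-\rho N=\sum_{l=0}^{h-1}(\sigma-N-l)-\rho N\le\binom{d_\rho+1}2-\rho N\le0 .\qedhere
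\]
\end{proof}

\begin{theorem}\label{thm:rank}
Let $(A,B)$ be controllable with $\rank B=m$, and let $N\ge1$. For $X\in\R^{n\times N}$, consider the map $S\mapsto(A^\top S+SA)X$ on $\mathcal S$. If \eqref{eq:count} holds, this map is injective for generic $X$. If \eqref{eq:count} fails, it is injective for no $X$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:potential}, injectivity means that no nonzero $\Omega\in\mathcal L$ satisfies $\Omega X=0$.

\emph{Necessity.} If $n-m>2N$, choose $w\ne0$ with $w^\top[B\ \ X\ \ AX]=0$. Then $S=ww^\top$ is in the kernel.

Suppose instead that $\binom{d_j+1}2>jN$ for some $j$, so that $d_j>0$. Consider the symmetric $\Omega$ that annihilate $X$ and all coefficient vectors of the last $m-j$ columns of $Z$. These are $n-j-d_j$ vectors in total, so such $\Omega$ form a space of dimension at least
\[
\binom{d_j+j+1}2=\binom{d_j+1}2+jd_j+\binom{j+1}2 .
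\]
For such $\Omega$, only the leading $j\times j$ block of $Z^\sim\Omega Z$ can be nonzero. That block lies in $\mathcal P(\epsilon_1,\dots,\epsilon_j)$, which has the smaller dimension $j(d_j+N)+\binom{j+1}2$. Hence a nonzero such $\Omega$ lies in $\mathcal L$.

\emph{Sufficiency.} We use the standard dimension theory of semialgebraic sets~\cite{bcr}. If all nonempty fibers of a semialgebraic map have dimension at least (at most) $d$, then the dimension of its domain is at least (at most) $d$ plus that of its image. Also, a semialgebraic set has the same dimension as its Zariski closure.

\emph{Step 1: factorization.} Let $\Omega\in\mathcal L$ have rank $r\ge1$. Write $\Omega=C^\top JC$, where $C\in\R^{r\times n}$ has rank $r$ and $J$ is diagonal with entries $\pm1$. Let $\rho\ge1$ be the rank of $CZ$ over $\R(s)$. Take a minimal basis $M$ of its column space, with degrees $\eta_1\ge\dots\ge\eta_\rho$. Then there is a polynomial $\rho\times m$ matrix $V$ of rank $\rho$ with
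\begin{equation}\label{eq:factor}
CZ=MV,\qquad \deg V_{ij}\le\epsilon_j-\eta_i,\qquad M^\sim JM=0 .
\end{equation}
The last identity follows from $V^\sim M^\sim JMV=Z^\sim\Omega Z=0$.

We claim that $(\eta,h)$ is feasible for $h:=r-\rho$. The matrix $M^\sim J$ has rank $\rho$ and annihilates $M$, so $r\ge2\rho$. If $\eta_i>\epsilon_i$, the first $i$ rows of $V$ would be supported in the first $i-1$ columns, contradicting $\rank V=\rho$. If $M$ had a constant column $v\ne0$, then $v^\top JM=0$, so $v^\top JCZ=0$. This gives $v^\top JC=0$, contradicting $\rank C=r$. The claim follows.

\emph{Step 2: dimension of each piece.} Fix $J$ and $\eta$ as in Step~1. Let $\mathcal T$ be the semialgebraic set of all pairs $(M,V)$ such that $M$ is a minimal basis with degrees $\eta$, $\rank V=\rho$, and \eqref{eq:factor} holds for some $C$ of rank $r$. The pair determines $C$. Let $\mathcal L_{J,\eta}$ be the image of $\mathcal T$ under $(M,V)\mapsto C^\top JC$. This set consists of matrices of rank $r$ and is invariant under positive scaling. By Step~1, finitely many such sets cover $\mathcal L\setminus\{0\}$.

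The derivative of $M\mapsto M^\sim JM$ in the direction $JY$ is $M^\sim Y+Y^\sim M$. By Lemma~\ref{lem:submersion}, this map is a submersion into $\mathcal P(\eta)$ on the open set of minimal bases. Using \eqref{eq:dimP} and counting the coefficients of $V$, we get
\[
\dim\mathcal T\le r(|\eta|+\rho)-\rho|\eta|-\binom{\rho+1}2+\sum_{i\le\rho}\sum_{j\le m}(\epsilon_j-\eta_i+1)_+ .
\]

Let $\mathcal O:=\{O:O^\top JO=J\}$, a group of dimension $\binom r2$. Let $\mathcal U$ be the group of units of the algebra of $\rho\times\rho$ polynomial matrices with $\deg W_{ij}\le\eta_j-\eta_i$. It is open in that algebra, so $\dim\mathcal U=\sum_{i,j\le\rho}(\eta_j-\eta_i+1)_+$. For $(O,W)\in\mathcal O\times\mathcal U$, the pair $(OMW,W^{-1}V)$ satisfies the same degree bounds, and $OMW$ is again a minimal basis with degrees $\eta$. This pair lies in $\mathcal T$ and corresponds to $OC$, so it has the same image. Different $(O,W)$ give different pairs, since $V$ and $C$ have full row rank.

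Each nonempty fiber thus has dimension at least $\dim\mathcal O+\dim\mathcal U$. Subtracting, substituting $r=\rho+h$, and applying Lemma~\ref{lem:comb}, we obtain
\[
\dim\mathcal L_{J,\eta}\le q(\eta)+h|\eta|-\binom h2\le rN .
\]

\emph{Step 3: incidence count.} For $\Omega$ of rank $r$, the solutions $X$ of $\Omega X=0$ form a space of dimension $(n-r)N$. Hence the set $\{(\Omega,X):\Omega\in\mathcal L_{J,\eta},\ \Omega X=0\}$ has dimension at most $nN$. Each nonempty fiber of its projection to $X$ contains a ray. The image therefore has dimension at most $nN-1$. The union of these finitely many images lies in a proper algebraic subset of $\R^{n\times N}$.
\end{proof}

\subsection{The exact threshold}

\begin{theorem}[Exact number of trajectories]\label{thm:main}
Let Assumption~\ref{ass} hold. In (a)--(c), suppose that $(A,B)$ is controllable. Let $N_0=\max\{1,n-m\}$, and for $\alpha>0$ let $N_\alpha$ be the least $N\ge1$ satisfying \eqref{eq:count}.
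\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $N<N_\alpha$ and $Q\succ0$, the true tuple is not identifiable for any $X(0)$, even if $A$, $B$ and $R$ are known.
\item If $N\ge N_\alpha$ and the cost is regular, the true tuple is identifiable among all admissible tuples for generic $X(0)$.
\item If $n=1$ or $A\notin\R I$, almost every admissible cost is regular.
\item If $(A,B)$ is uncontrollable, or if $n\ge2$ and $A\in\R I$, the true tuple is not identifiable for any cost, any $N$ and any $X(0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that the map $S\mapsto\Omega_\alpha(S)X(T)$ on $\mathcal S$ is never injective if $N<N_\alpha$, and is injective for generic $X(T)$ if $N\ge N_\alpha$. For $\alpha=0$, it is injective exactly when $\rank[B\ \ X(T)]=n$, which gives the claim. For $\alpha>0$,
\[
\Omega_\alpha(S)=\alpha(A_\alpha^\top S+SA_\alpha),\qquad A_\alpha:=A+\frac1{2\alpha}I .
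\]
The pair $(A_\alpha,B)$ has the same controllability indices as $(A,B)$. Condition \eqref{eq:count} persists when $N$ increases, so Theorem~\ref{thm:rank} gives the claim.

(a) Take a nonzero $S$ in the kernel. For small $\tau\ne0$, the weight $Q+\tau(A^\top S+SA)$ is positive definite. It differs from $Q$ by Lemma~\ref{lem:potential} and generates the same data by Lemma~\ref{lem:shaping}.

(b) Recall that $X(T)=\Phi X(0)$ with $\Phi$ nonsingular. For generic $X(0)$, the map above is injective and $x_1(0)\notin\mathcal E$. By Proposition~\ref{prop:reduction}, an admissible tuple that generates the data differs from the true one only through some $S\in\mathcal S$. Lemma~\ref{lem:shaping} gives $\Omega_\alpha(S)X(T)=0$, so $S=0$.

(c) This is Proposition~\ref{prop:generic}.

(d) If $(A,B)$ is uncontrollable, choose $w\ne0$ orthogonal to the reachable subspace. Then $w^\top x(t)$ does not depend on the input. Replacing $(Q,H)$ by $(Q+ww^\top,H+\alpha ww^\top)$ therefore preserves all optimal trajectories.

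If $(A,B)$ is controllable and $A\in\R I$, then $m=n$. Choose coordinates $\xi=Gx$, $v=GBu$ that diagonalize the quadratic forms $Q$ and $B^{-\top}RB^{-1}$ simultaneously. The problem splits into $n\ge2$ scalar problems. Double the weights of the first, and rescale the whole cost to restore $\tr R=m$. This gives a different admissible tuple with the same optimal trajectories.
\end{proof}

\begin{remark}[Reconstruction]
In the situation of (b), the values of $(x_1,u_1)$ span $\R^{n+m}$, so $\gamma_X,\gamma_U>0$. If $Q\succ0$, Theorem~\ref{thm:joint}(c) also gives $\gamma_{QR}>0$. Recovery at the threshold is then linear: $B=B_0\mathcal G^{-1}$, $A=A_0+BK_0$, and the cost is the unique solution of $\mathscr N(Q,R)=0$, $\tr R=m$.
\end{remark}

\begin{corollary}[Unknown terminal factor]\label{cor:alpha}
Let $(A,B)$ be controllable with $\rank B=m$, $n\ge2$ and $A\notin\R I$. Fix $T>0$, $\alpha\ge0$ and $N\ge N_\alpha+1$. For almost every admissible cost and $X(0)$, the data determine $\alpha$ and the true tuple among the admissible classes of all $\bar\alpha\ge0$.
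\end{corollary}

\begin{proof}
Since $N_\alpha\le\max\{1,n-m\}\le n-1$, it suffices to treat $N=N_\alpha+1\le n$. For a matrix $X$ with $k$ independent columns, the space $\{QX:Q\in\Sy^n\}$ has dimension $g(k):=nk-\binom k2$. The injectivity shown in the proof of Theorem~\ref{thm:main} gives $g(N_\alpha)\ge\dim\mathcal S$. It follows that $g(N)\ge\dim\mathcal S+2$. Indeed, if $N_\alpha\le n-2$, then $g(N)-g(N_\alpha)=n-N_\alpha\ge2$. Otherwise $g(N)=\binom{n+1}2$, while $\dim\mathcal S\le\binom n2$.

For almost every $(Q,R,X(0))$, the cost is regular, $x_1(0)\notin\mathcal E$, and the conclusion of Theorem~\ref{thm:main}(b) holds. A competing tuple must then have $\bar\alpha\ne\alpha$. By Proposition~\ref{prop:reduction} and \eqref{eq:shaping},
\[
QX(T)\in\{\Omega_\beta(S)X(T):\beta\in\R,\ S\in\mathcal S\}.
\]
This semialgebraic set has dimension at most $\dim\mathcal S+1<g(N)$. For each fixed $X(T)$ of rank $N$, the inclusion therefore holds only for a null set of $Q$. The map $(Q,R,X(0))\mapsto(Q,R,X(T))$ is a diffeomorphism on the set where $Q\succ0$, so Fubini's theorem completes the proof.
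\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Values of the threshold}

Let $\alpha>0$. For a single input and $n\ge2$, condition \eqref{eq:count} with $N\le n-1$ reduces to $\binom{n-N+1}2\le n$. Hence
\[
N_\alpha=n-\Big\lfloor\frac{\sqrt{8n+1}-1}2\Big\rfloor .
\]
A fully actuated mechanical system has $n=2m$ and all $\kappa_j=2$. If $2N\ge m$, then $d_j\le N$ and $d_j+1\le j$, so \eqref{eq:count} holds. Hence $N_\alpha=\lceil n/4\rceil$. The three middle columns of Table~\ref{tab} show that $n$ and $m$ alone do not determine the threshold.

\begin{table}[ht]
\centering
\caption{Thresholds for $n=12$. The theorem of~\cite{yu} requires $12$ trajectories in each case.}\label{tab}
\begin{tabular}{@{}lccccc@{}}
\toprule
Controllability indices & $(2,2,2,2,2,2)$ & $(3,3,3,3)$ & $(5,5,1,1)$ & $(9,1,1,1)$ & $(12)$\\
\midrule
$N_\alpha$, $\alpha>0$ & 3 & 4 & 5 & 6 & 8\\
$N_0$ & 6 & 8 & 8 & 8 & 11\\
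\bottomrule
\end{tabular}
\end{table}

\subsection{The two-mass benchmark}

The reference system of~\cite{yu} is $\ddot y+C_p\dot y+K_py=u$, with $x=(y,\dot y)$, $\alpha=3$, and
\[
K_p=\begin{bmatrix}2.5&-0.9\\-0.9&2.5\end{bmatrix},\qquad
C_p=\begin{bmatrix}0.32&-0.12\\-0.12&0.32\end{bmatrix},
\]
\[
Q=\diag(1.182585,\,1.185247,\,0.920081,\,0.712088),\qquad R=\diag(1.097447,\,0.902553).
\]
Here $\kappa=(2,2)$ and $N_\alpha=1$. We check regularity with $Z=\left[\begin{smallmatrix}I\\sI\end{smallmatrix}\right]$ and $D=s^2I+sC_p+K_p$.

The upper-left $2\times2$ block of $\Xi$ equals that of $Q$ and is positive definite. The lower-right block has diagonal entries below $-5$ and off-diagonal entries of modulus below $1$, so it is negative definite. A Schur complement gives (R1).

The odd part of $\Pi_{12}$ is $-0.12(R_{11}-R_{22})\,s(s^2+0.1)$. If $\Pi(\mu)=0$, then $\Pi_{12}(\pm\mu)=0$, so $\mu\in i\R$. But $\Pi\succ0$ on $i\R$, which proves (R2).

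The coefficient $\Pi_1$ of $s$ is a nonzero skew-symmetric $2\times2$ matrix. If $W^\top\Pi_1=\Pi_1W$, then $\Pi_1W$ is skew-symmetric and hence a multiple of $\Pi_1$. This proves (R3).

By Theorem~\ref{thm:main}(b), a single generic trajectory identifies this benchmark, for every horizon. The candidates need not have diagonal weights or mechanical structure.

\section{Conclusion}\label{sec:conclusion}

For noiseless finite-horizon inverse LQR with $H=\alpha Q$ and $B$ of full column rank, we determined the plants for which joint identification is possible. For each such plant and almost every cost, the least number of trajectories is $N_\alpha$. The lower bound holds when $A$, $B$ and $R$ are known, so ignorance of these matrices costs no additional trajectories. We also extended the joint identifiability theorem of~\cite{yu} to arbitrary initial states and to some problems with deficient gain variation.

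Three questions remain. For nonregular costs with $Q\succ0$, we have shown only that $N_\alpha$ is a lower bound. The criterion of Theorem~\ref{thm:joint}(a) is not claimed to be necessary when $\gamma_U=0$ or $Q^\star$ is singular. Finally, the sensitivity of recovery from $N_\alpha$ trajectories to sampling and noise is not addressed here.

\end{document}
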